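# Minimax deconvolution of a mixture component under arbitrary weights

Claude

*Autonomous unpublished manuscript*

**Abstract** We observe independent variables blurred by a known ordinary smooth noise. Each variable follows a finite mixture with its own known weights. One component lies in a Besov ball and is to be estimated, while the others are arbitrary densities. We give an explicit formula for the minimax mean integrated squared error, valid for every sample size and every array of weights, singular or not. It is exact up to constants for two components. In general it is exact up to a factor of at most $\sqrt{\ln n}$, and the logarithmic factor in our upper bound is necessary for some four-component mixtures. An adaptive wavelet estimator attains this upper bound. It always removes the logarithm from the rate of Chesneau (2011), and for some weights it gains a power of $n$.

**Keywords** Deconvolution · Varying concentrations · Minimax lower bounds · Wavelets · Rank-dependent thresholding.

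## 1 Motivations

The data are
$$Y_v=X_v+\epsilon_v,\qquad v\in\{1,\dots,n\},\tag{1}$$
where the $2n$ variables on the right are independent. Each $\epsilon_v$ has the known density $g$, and $X_v$ has the density
$$h_v=\sum_{d=1}^m w_d(v)f_d .$$
The weights are known and nonnegative, with $\sum_d w_d(v)=1$. The densities $f_d$ are unknown, and the target is $f_1$.

For $m=1$ this is classical deconvolution; see Fan (1991) and Fan and Koo (2002). Without noise, estimation was studied by Maiboroda (1996) and Pokhyl'ko (2005), and testing by Autin and Pouet (2009). Fan, Ke and Shi (2026) treat noiseless grouped samples with unknown weights and smooth components.

The closest result is Theorem 2 of Chesneau (2011). Suppose that $\Gamma_n=(n^{-1}\sum_v w_d(v)w_{d'}(v))_{d,d'}$ is invertible and that $z_n=(\Gamma_n^{-1})_{1,1}<n/e$. He bounds the mean integrated squared error (MISE) of a hard thresholding estimator over $B^s_{p,r}(M)$ by a multiple of
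$$\left(\frac{z_n\ln(n/z_n)}{n}\right)^{2s/(2s+2\delta+1)}.\tag{2}$$
Here $\delta$ is the order of the noise, and $s>(2\delta+1)/p$ is required if $p<2$. No lower bound is given.

We show that $z_n$ does not determine the minimax risk. Let $w_d=(w_d(v))_v\in\mathbb R^n$, and let $V$ be the matrix with columns $w_2,\dots,w_m$. Adding $\Delta$ to $f_1$ and $-u_d\Delta$ to each other $f_d$ changes $h_v$ by $(w_1-Vu)_v\Delta$. The least squares vector $u$ hides $\Delta$ best, and it leads to $z_n$. However, the $f_d$ must remain densities, which limits $\|\Delta\|_1$ to the order $1/|u|$. The minimax risk comes from the compromise between these two effects:
$$r_n=\sup_{u\in\mathbb R^{m-1}}\rho\left(1\wedge\frac1{|w_1-Vu|},\ 1\wedge\frac1{|u|}\right),$$
where $\rho$ is a minimum of three explicit monomials.

We prove that $r_n$ is a lower bound for all weights, and the exact order when $m=2$. One adaptive estimator attains it up to a logarithm that affects only one of the three monomials. This estimator achieves (2) without its logarithm, on the larger range $s>(2\delta+1)(1/p-1/2)_+$. We also characterize the weights for which that rate is minimax.

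Sections 2 and 3 fix the setting, Section 4 constructs the estimator, Section 5 states the results, and Section 6 proves them.

## 2 Assumptions and notations

We write $|\cdot|$ for the Euclidean norm and $\mathcal F h(x)=\int h(y)e^{-ixy}dy$. For a vector $x$, $x_{(i)}$ is the $i$-th largest of the numbers $|x_k|$.

**Assumptions on the components.** The density $f_1$ vanishes outside $[0,1]$. The other components are arbitrary densities on $\mathbb R$.

**Assumptions on $g$.** Throughout, for some $C_*,c_*>0$ and $\delta>1$,
$$\sup g\le C_*,\qquad |\mathcal Fg(x)|\ge c_*(1+x^2)^{-\delta/2}.\tag{3}$$
For the lower bounds only, we also suppose that $g$ is of class $\mathcal C^\nu$, $\nu=\lceil\delta\rceil$, outside some interval $[-R,R]$, and that
$$\sup_x\,(1+x^2)^{\delta/2}|\mathcal Fg(x)|<\infty,\qquad \int_{|x|>R}\frac{(g^{(\nu)})^2}{g}<\infty,\tag{4}$$
with $0/0=0$. Sums of i.i.d. Laplace variables satisfy (3) and (4), as do gamma variables of shape $\delta>1$.

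**Assumption on the weights.** We only require $w_1\neq0$. Let $P_\lambda$, $\lambda\ge0$, be the orthogonal projection onto $\ker(VV^T-\lambda^2I)$. The set $\mathcal S=\{\lambda:P_\lambda w_1\ne0\}$ has at most $m$ elements. For $\lambda\in\mathcal S$, put
$$a_\lambda=\frac{P_\lambda w_1}{|P_\lambda w_1|^2},\qquad \sigma_\lambda=|a_\lambda|,\qquad b_\lambda=\lambda\sigma_\lambda .$$
Then $\langle a_\lambda,w_1\rangle=1$, $|V^Ta_\lambda|=b_\lambda$ and $\sigma_\lambda\ge n^{-1/2}$. When $\Gamma_n$ is invertible, $na_0$ is the unbiased weighting of Maiboroda (1996), and
$$n/z_n=\sigma_0^{-2}=\min_u|w_1-Vu|^2.\tag{5}$$

## 3 Wavelets and Besov balls

**Wavelet basis.** We use the orthonormal basis of $\mathbb L^2([0,1])$ of Cohen, Daubechies and Vial (1993). Its mother wavelet $\psi$ is of class $\mathcal C^\upsilon$ for an integer $\upsilon>\delta+1$, and its wavelets have $N\ge\upsilon$ vanishing moments.

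Denote the basis by $\psi_{j,k}$, with $j\ge\tau-1$ and $0\le k<K_j=2^{\max(j,\tau)}$. Level $\tau-1$ consists of the scaling functions. The boundary functions are restrictions of finite combinations of Daubechies scaling functions. Hence $K_j^{1/2}\psi_{j,k}$ is the restriction to $[0,1]$ of
$$\varphi_{j,k}(x)=K_j\Psi_{j,k}(K_jx-k),$$
where $\Psi_{j,k}$ ranges over a finite family of compactly supported $\mathcal C^\upsilon$ functions on $\mathbb R$. In particular $\sum_k|\varphi_{j,k}|\le CK_j$. With $\theta_{j,k}=\int f_1\varphi_{j,k}$, we have $f_1=\sum_{j,k}K_j^{-1/2}\theta_{j,k}\psi_{j,k}$.

**Besov balls.** For $p,r\in[1,\infty]$, the ball $B^s_{p,r}(M)$ is defined by
$$\|f\|_{s,p,r}=\Big\|\Big(2^{j(s+1/2-1/p)}\big\|(\langle f,\psi_{j,k}\rangle)_k\big\|_{\ell_p}\Big)_{j\ge\tau-1}\Big\|_{\ell_r}\le M .$$
If $f_1\in B^s_{p,r}(M)$, the vector $\theta_j=(\theta_{j,k})_k$ satisfies
$$(\theta_j)_{(i)}\le C\,\Theta(K_j,i/K_j),\qquad \Theta(K,\ell)=K^{-s}\ell^{-1/p}.\tag{6}$$

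## 4 Estimators

Set $D=\delta+1/2$.

**Linear statistics.** For a real compactly supported $\varphi\in\mathcal C^\upsilon$, a vector $a\in\mathbb R^n$ and $T>0$, let
$$U\varphi(y)=\frac1{2\pi}\int\frac{\overline{\mathcal F\varphi}(x)}{\mathcal Fg(x)}e^{-ixy}dx,\qquad \widehat I(\varphi;a,T)=\sum_{v=1}^na_v1_{\{|a_v|\le|a|/T\}}\,U\varphi(Y_v).$$
Chesneau (2011), following Delyon and Juditsky (1996), truncates the random summands. Our truncation is deterministic, so $\widehat I$ remains linear in $\varphi$.

**Wavelet coefficients estimators.** Fix $j$ and write $K=K_j$. For $1\le i\le K$, put
$$t_j(i)=C_0\min_{\lambda\in\mathcal S}\Big\{\sigma_\lambda K^D\sqrt{\ln(eK/i)}+b_\lambda K/i\Big\}.\tag{7}$$
The constant $C_0$ is large and depends only on $m,C_*,c_*,\delta$ and the basis.

For $L\in\{1,2,4,\dots,K\}$, take $\lambda$ attaining the minimum in $t_j(L)$, and set
$$\widehat\theta^L_{j,k}=\widehat I(\varphi_{j,k};a_\lambda,LK^{D-1}).$$
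Intersect the intervals $[\widehat\theta^L_{j,k}-t_j(L),\widehat\theta^L_{j,k}+t_j(L)]$ successively for $L=1,2,4,\dots,K$. Let $\widetilde\theta_{j,k}$ be the midpoint of the last nonempty intersection. This is the form of Lepski's method due to Goldenshluger and Nemirovski (1997), used here to select the weighting of the sample.

**Rank thresholding estimator.** Let $z\in\mathbb R^K$, and let $i_k$ be the rank of $|z_k|$ in decreasing order, with ties broken by index. For a nonincreasing $t\ge0$, define
$$\mathrm{Soft}_t(z)_k=\mathrm{sgn}(z_k)\big(|z_k|-t(\lceil i_k/2\rceil)\big)_+,\qquad \mathrm{Clip}_t(z)=z-\mathrm{Soft}_t(z).$$
Rank-dependent thresholds of size $\sqrt{\ln(eK/i)}$ are familiar from Abramovich et al. (2006). Ours also account for the bias caused by the other components.

Let $t_*=\min_\lambda(\sigma_\lambda+b_\lambda)$. We set $\widehat f=0$ if $t_*>1$. Otherwise,
$$\widehat f=\sum_{j:\,K_j\le n}K_j^{-1/2}\sum_k\widehat\theta_{j,k}\psi_{j,k},\qquad \widehat\theta_j=\mathrm{Soft}_{16t_j}(\widetilde\theta_j).\tag{8}$$
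This estimator uses none of $s,p,r,M$.

## 5 Minimax results

We assume from now on that
$$s>(2\delta+1)(1/p-1/2)_+ .$$
Define
$$\gamma=s+1-\frac1p,\quad \kappa=1-\frac{2D}{p(s+D)},\quad A=\frac{2\kappa}{1+\kappa},\quad B=\frac{s}{(1+\kappa)(s+D)}.$$
Then $\gamma>1/2$ and $\kappa,A\in(0,1]$. The identity
$$2-A=\frac2{1+\kappa}=\frac{s+D}{s+D(1-1/p)}$$
gives $B\le1/2$ and $A\le2-1/\gamma$.

For $\sigma,b\in(0,1]$, write $\alpha=\sigma^{s/(s+D)}$ and
$$\rho(\sigma,b)=\min\big\{\alpha^2,\ \alpha^{2-A}b^A,\ b^{2-1/\gamma}\big\}.\tag{9}$$
Let $\bar\rho(\sigma,b)$ be the same minimum with the middle term multiplied by $(1+\ln_+(\alpha/b))^B$. With $\sigma(u)=1\wedge|w_1-Vu|^{-1}$ and $b(u)=1\wedge|u|^{-1}$, set
$$r_n=\sup_u\rho(\sigma(u),b(u)),\qquad \bar r_n=\sup_u\bar\rho(\sigma(u),b(u)).$$

The first term of (9) is the classical deconvolution rate for the sample size $\sigma^{-2}$. The third is the square of the contamination term found by Uppal, Singh and Póczos (2020) for direct observations in Huber's model. The middle term describes the regime in which noise and contamination both matter.

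Let $\mathcal P$ be the set of all $(f_1,\dots,f_m)$ as in Section 2 with $f_1\in B^s_{p,r}(M)$, and let
$$\mathcal R_n=\inf_{\widetilde f}\sup_{\mathcal P}\mathbb E\|\widetilde f-f_1\|_2^2 .$$
Constants may depend on $m,g,s,p,r,M$ and the basis, but **never on $n$ or the weights**. We have
$$r_n\le\bar r_n\le Cr_n(\ln(en))^B.\tag{10}$$
Indeed, $u=0$ gives $r_n\ge1/n$, so the vectors $u$ with $b(u)^{2-1/\gamma}\le1/n$ can be ignored.

**Theorem 1** *Consider* (1) *under* (3). *For every $n$ and all weights, the estimator $\widehat f$ satisfies*
$$\sup_{\mathcal P}\mathbb E\|\widehat f-f_1\|_2^2\le C\bar r_n .$$

**Theorem 2** *Suppose also* (4), *$s<N$ and $M>\|1_{[0,1]}\|_{s,p,r}$. For every $n$ and all weights, $\mathcal R_n\ge c\,r_n$.*

**Corollary 1** *Suppose that $\Gamma_n$ is invertible and $z_n\le n$. Then*
$$\sup_{\mathcal P}\mathbb E\|\widehat f-f_1\|_2^2\le C(z_n/n)^{2s/(2s+2\delta+1)}.$$
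*Under the assumptions of Theorem* 2, *this is the order of $\mathcal R_n$ along a sequence of weight arrays if and only if there are vectors $u_n$ such that*
$$|w_1-Vu_n|^2=O(n/z_n),\qquad |u_n|=O\big((n/z_n)^{s/(2s+2\delta+1)}\big).$$

The condition holds, for example, when the least squares vector in (5) stays bounded. The next two results show that each of the bounds $r_n$ and $\bar r_n$ can be the true order.

**Theorem 3** *If $m=2$, then $\mathcal R_n\le Cr_n$. Hence, under the assumptions of Theorem* 2, *$\mathcal R_n\asymp r_n$ for every $n$ and all weights.*

**Theorem 4** *Suppose that the assumptions of Theorem* 2 *hold and that $s\ge1/p$. There are weight arrays with $m=4$ such that, for large $n\in4\mathbb N$,*
$$\mathcal R_n\asymp\bar r_n\asymp r_n(\ln n)^B .$$

**Example.** Take Laplace noise, $s=p=2$, $n$ even, and $m=2$ with $w_2(v)=\mu(1+(-1)^vn^{-1/4})$, where $0<\mu\le1/4$. For $y=(1+u)\mu$,
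$$|w_1-uw_2|^2=n(1-y)^2+\sqrt n\,y^2 .$$
Thus $z_n=1+\sqrt n$, and (2) is of order $n^{-2/9}(\ln n)^{4/9}$ for every $\mu$.

If $y\le1/2$, then $\sigma(u)\le2n^{-1/2}$. If $y>1/2$, then $\sigma(u)\le2n^{-1/4}$ and $b(u)\le4\mu$. These orders are reached at $u=0$ and at $y=1$. Theorem 3 therefore gives
$$\mathcal R_n\asymp n^{-4/9}+\min\big\{n^{-2/9},\ n^{-2/13}\mu^{8/13},\ \mu^{8/5}\big\}.$$
For $\mu\le n^{-5/18}$, the adaptive estimator has MISE $O(n^{-4/9})$, which doubles the exponent of (2).

**Main conclusion and perspectives.** The minimax risk is determined up to constants for $m=2$, and up to the factor in (10) for all weights. Two questions remain open:

- the exact logarithmic factor for a given array with $m\ge3$, when the middle term of (9) is active;
- the price of adaptation in that regime for $m=2$, since the estimator behind Theorem 3 uses $s,p,M$.

## 6 Proofs

The constants $C,c>0$ may change from line to line.

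### 6.1 Auxiliary results

**Proposition 1** *Let $K\ge1$, suppose that $\|\varphi\|_2+K^{-\upsilon}\|\varphi^{(\upsilon)}\|_2\le\Xi\sqrt K$, and write $\widehat I=\widehat I(\varphi;a,T)$.*

*(i) $\mathbb E\widehat I=\int\varphi\,\big(\sum_d\langle a,w_d\rangle f_d-\varrho\big)$, where $\varrho$ does not depend on $\varphi$ and $\|\varrho\|_1\le T|a|$.*

*(ii) For $x>0$,*
$$\mathbb P\Big(|\widehat I-\mathbb E\widehat I|>C\,\Xi|a|K^D\big(\sqrt x+x\sqrt K/T\big)\Big)\le2e^{-x}.$$

*(iii) Let $\varphi=K\Psi(K\cdot-x_0)$ for a fixed compactly supported $\Psi\in\mathcal C^\upsilon$, and let $T=K^{D-1}$. For every $Q\ge1$,*
$$\mathbb E\Big|\widehat I-\sum_d\langle a,w_d\rangle\int\varphi f_d\Big|^Q\le C_Q(|a|K^D)^Q .$$

**Proof of Proposition 1.** Since $\mathbb Ee^{-ixY_v}=\mathcal Fh_v(x)\mathcal Fg(x)$, Fourier inversion gives $\mathbb EU\varphi(Y_v)=\int\varphi h_v$. So (i) holds with $\varrho=\sum_va_v1_{\{|a_v|>|a|/T\}}h_v$, because every discarded weight satisfies $|a_v|\le Ta_v^2/|a|$.

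The assumption on $\varphi$ gives $\int(1+x^2/K^2)^\upsilon|\mathcal F\varphi|^2\le C\Xi^2K$. By (3), $|\mathcal Fg(x)|^{-1}\le CK^\delta(1+x^2/K^2)^{\delta/2}$. The Plancherel theorem and the Cauchy–Schwarz inequality then give
$$\|U\varphi\|_2\le C\Xi K^D,\qquad \|U\varphi\|_\infty\le C\Xi K^{D+1/2}.$$
The density of $Y_v$ is bounded by $C_*$. Hence $\widehat I$ has variance at most $C\Xi^2|a|^2K^{2D}$, and its summands are bounded by $C\Xi|a|K^{D+1/2}/T$. Bernstein's inequality yields (ii).

In (iii), the bias is at most $\|\varphi\|_\infty T|a|\le C|a|K^D$, and $\sqrt K/T=K^{1-\delta}\le1$. It remains to integrate (ii). □

**Proposition 2** *If $C_0$ is large enough, then with probability at least $1-2K_j^{-4D-7}$,*
$$(\widetilde\theta_j-\theta_j)_{(i)}\le16\,t_j(i)\quad\text{for all }1\le i\le K_j .$$
*Moreover, $\mathbb E|\widehat\theta_{j,k}-\theta_{j,k}|^4\le Ct_j(1)^4$.*

**Proof of Proposition 2.** We drop the index $j$. Fix $L$ and the associated $\lambda$, and put $\Lambda=\ln(eK/L)$.

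By Proposition 1(i),
$$\sum_k|\mathbb E\widehat\theta_k^L-\theta_k|\le CK\big(\sqrt m\,b_\lambda+LK^{D-1}\sigma_\lambda\big).$$
The $L$-th largest bias is therefore at most $C(b_\lambda K/L+\sigma_\lambda K^D)$.

Next consider the functions $\varphi=\sum_{k\in S}\pm\varphi_k$, where $S$ has $L$ elements. There are at most $2^L\binom KL\le e^{2L\Lambda}$ of them. The supports of the $\varphi_k$ have bounded overlap, so we may take $\Xi=C\sqrt L$. Apply Proposition 1(ii) with $x=(4D+10)L\Lambda$. Since $\delta>1$,
$$x\sqrt K/T=(4D+10)\Lambda K^{1-\delta}\le C.$$
Also $L\Lambda\ge\ln K$. By a union bound, outside an event of probability $2K^{-4D-8}$,
$$\max_S\sum_{k\in S}|\widehat\theta^L_k-\mathbb E\widehat\theta^L_k|\le CL\sigma_\lambda K^D\sqrt\Lambda .$$
In that case, for large $C_0$, at most $2L-2$ indices satisfy $|\widehat\theta_k^L-\theta_k|>t(L)$.

With the stated probability, this holds for all dyadic $L$. For a given $L$, at most $4L-4$ indices $k$ then have $\theta_k$ outside one of the intervals numbered $1,2,4,\dots,L$. For every other index these intervals intersect, so $|\widetilde\theta_k-\theta_k|\le2t(L)$. Given $i$, take the largest dyadic $L$ with $4L-3\le i$. Then $i/8<L\le i$, so $t(L)\le8t(i)$. This proves the first claim.

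Finally, we always have $|\widehat\theta_k-\widehat\theta_k^1|\le17t(1)$. The second claim follows from Proposition 1(iii) and the bound $CKb_\lambda$ on the contribution of $f_2,\dots,f_m$. □

**Proposition 3** *Let $z=x+y\in\mathbb R^K$, and let $t$ be nonincreasing with $y_{(i)}\le t(i)$ for all $i$. Then*
$$(\mathrm{Soft}_t(z)-x)_{(i)}=(\mathrm{Clip}_t(z)-y)_{(i)}\le2\min\big\{x_{(\lceil i/4\rceil)},\,t(\lceil i/4\rceil)\big\}.$$

**Proof of Proposition 3.** Any two vectors satisfy
$$(x+y)_{(i)}\le x_{(\lceil i/2\rceil)}+y_{(\lceil i/2\rceil)}.\tag{11}$$
Hence $|\mathrm{Soft}_t(z)_k|\le x_{(\lceil i_k/2\rceil)}$. By definition, $|\mathrm{Clip}_t(z)_k|\le t(\lceil i_k/2\rceil)$. Both bounds are nonincreasing in $i_k$, so
$$\mathrm{Soft}_t(z)_{(i)}\le x_{(\lceil i/2\rceil)},\qquad \mathrm{Clip}_t(z)_{(i)}\le t(\lceil i/2\rceil).$$
Now apply (11) to each side of the identity $\mathrm{Soft}_t(z)-x=y-\mathrm{Clip}_t(z)$. □

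**Proposition 4** *There is a set $\mathcal U$ of at most $m+1$ vectors such that, for all $x,y>0$,*
$$\min_{\lambda\in\mathcal S}(x\sigma_\lambda+yb_\lambda)\le2\sqrt m\,\max_{u\in\mathcal U}\min\Big\{\frac x{|w_1-Vu|},\frac y{|u|}\Big\}.$$

**Proof of Proposition 4.** Take $u=\sum_{\lambda\in\mathcal S,\,\lambda>x/y}\lambda^{-2}V^TP_\lambda w_1$. As $x/y$ varies, this gives at most $m+1$ vectors. By orthogonality,
$$|w_1-Vu|^2=\sum_{\lambda\le x/y}\sigma_\lambda^{-2},\qquad |u|^2=\sum_{\lambda>x/y}b_\lambda^{-2}.$$
Let $t=\min_\lambda\max(x\sigma_\lambda,yb_\lambda)$. We have $\sigma_\lambda\ge t/x$ in the first sum and $b_\lambda\ge t/y$ in the second. Hence $|w_1-Vu|\le\sqrt m\,x/t$ and $|u|\le\sqrt m\,y/t$. The left side of the claim is at most $2t$. □

For $F(K,\ell)\ge0$, put
$$\Sigma[F]=\sum_{K\in\{1,2,4,\dots\}}\int_{1/(2K)}^1F(K,\ell)^2d\ell .$$
If $F$ is nonincreasing in $\ell$, then
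$$\sum_jK_j^{-1}\sum_{i=1}^{K_j}F(K_j,i/K_j)^2\le4\,\Sigma[F].\tag{12}$$

**Proposition 5** *Let $\sigma,b\in(0,1]$, $\alpha=\sigma^{s/(s+D)}$ and $Q>2/\kappa$. Then*

*(i) $\Sigma\big[\min\{\sigma K^D\sqrt{\ln(e/\ell)},\,b/\ell,\,\Theta\}\big]\le C\bar\rho(\sigma,b)$,*

*(ii) $\Sigma\big[\min\{\sigma K^D\ell^{-1/Q},\,\Theta\}\big]\le C\alpha^2$,*

*(iii) $\Sigma\big[\min\{(\sigma K^D)^{1-1/Q}(b/\ell)^{1/Q},\,b/\ell,\,\Theta\}\big]\le C\alpha^{2-A}b^A$.*

**Proof of Proposition 5.** For $x,\vartheta>0$, summing two geometric series gives
$$\sum_K\min\{xK^D,\Theta(K,\ell)\}^{2\vartheta}\le C_\vartheta\big(x^{s/(s+D)}\ell^{-(1-\kappa)/2}\big)^{2\vartheta}.\tag{13}$$

(i) We bound $\Sigma$ by each of the three terms of $\bar\rho$. Let
$$H(\ell)=\alpha\,(\ln(e/\ell))^{s/(2s+2D)}\,\ell^{-(1-\kappa)/2}.$$
This function is nonincreasing. Since $\kappa>0$, it satisfies $\int_0^xH^2\le CxH(x)^2$ for $x\le1$. By (13), for fixed $\ell$ and $\vartheta\in(0,1]$, the sum over $K$ is at most $CH(\ell)^{2\vartheta}(b/\ell)^{2-2\vartheta}$. The choice $\vartheta=1$ gives $\Sigma\le C\alpha^2$.

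The middle term matters only when $b<\alpha$. In that case set
$$\alpha_*=\alpha(1+\ln(\alpha/b))^{s/(2s+2D)},\qquad \ell_*=(b/\alpha_*)^{2-A}.$$
Then $\ln(e/\ell_*)\le C(1+\ln(\alpha/b))$, so $H(\ell_*)\le Cb/\ell_*$. Taking $\vartheta=1$ below $\ell_*$ and $\vartheta=1/4$ above it,
$$\Sigma\le C\ell_*H(\ell_*)^2+CH(\ell_*)^{1/2}\int_{\ell_*}^1(b/\ell)^{3/2}d\ell\le Cb^2/\ell_*=C\alpha_*^{2-A}b^A .$$

For the third term, note that only $K\ge1/(2\ell)$ contribute. The sum over $K$ is thus at most $C\ell^{2\vartheta(\gamma-1)}(b/\ell)^{2-2\vartheta}$. Take $\vartheta=1$ for $\ell\le b^{1/\gamma}$ and $\vartheta=1/(4\gamma)$ otherwise. Both integrals are at most $Cb^{2-1/\gamma}$.

(ii) By (13), $\Sigma\le C\alpha^2\int_0^1\ell^{\kappa-1-2/Q}d\ell\le C\alpha^2$.

(iii) For $0<\vartheta\le1-1/Q$, the minimum is at most $(b/\ell)^{1-\vartheta}\min\{\sigma K^D,\Theta\}^\vartheta$. With $\ell_*=(b/\alpha)^{2-A}$, (13) bounds the sum over $K$ by $C(b/\ell)^2(\ell/\ell_*)^{\vartheta(1+\kappa)}$. Below $\ell_*$ take $\vartheta=1-1/Q$, for which $\vartheta(1+\kappa)>1$. Above $\ell_*$ take $\vartheta=1/4$. Integration gives $Cb^2/\ell_*$. □

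The next result uses the positivity of $f_2$. A large coefficient of $f_2$ requires mass nearby, and mass is easier to detect at coarse scales. The selection rule is related to tree thresholding (see Autin (2008)).

**Proposition 6** *Let $m=2$, $\langle a,w_1\rangle=0$ and $\langle a,w_2\rangle=b>0$. Fix $j$, and put $K=K_j$, $\zeta=|a|K^D$ and $y_k=b\int\varphi_{j,k}f_2$. There is an estimator $\widetilde y$ such that, for every $Q\ge2$,*
$$\mathbb E\sum_k|\widetilde y_k-y_k|^Q\le C_QKb\,\zeta^{Q-1}.$$

**Proof of Proposition 6.** Since $\sum_k|y_k|\le CKb$, the choice $\widetilde y=0$ works if $Kb<\zeta$. Assume that $Kb\ge\zeta$.

Let $[-R_0,R_0]$ contain the supports of all the $\Psi_{j,k}$. Take a smooth $\chi$ with $1_{[-R_0,R_0]}\le\chi\le1_{[-2R_0,2R_0]}$. For $0\le l\le\log_2K$, set
$$\chi_{l,k}(x)=K\chi(2^{-l}(Kx-k)),\qquad W_{l,k}=b\int\chi_{l,k}f_2 .$$
Then
$$|y_k|\le CW_{0,k},\qquad W_{0,k}\le W_{l,k},\qquad \sum_kW_{l,k}\le C2^lKb .$$
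Let $\widehat W_{l,k}=\widehat I(\chi_{l,k};a,(K2^{-l})^{D-1})$ and $E_{l,k}=|\widehat W_{l,k}-W_{l,k}|$. Proposition 1(iii), applied at the scale $K2^{-l}$, gives for every $q\ge1$
$$(\mathbb EE_{l,k}^q)^{1/q}\le C_q\zeta2^{-l(D-1)}\le C_q\zeta2^{-l/2}.\tag{14}$$

Call $k$ *selected* if $\widehat W_{l,k}>\zeta$ for every $l$. Set $\widetilde y_k=\widehat I(\varphi_{j,k};a,K^{D-1})$ if $k$ is selected, and $\widetilde y_k=0$ otherwise.

If $k$ is not selected, then $W_{0,k}\le\zeta+\sum_lE_{l,k}$. So
$$|y_k|^Q\le CW_{0,k}\Big(\zeta+\sum_lE_{l,k}\Big)^{Q-1}.$$
By (14), these indices contribute at most $CKb\zeta^{Q-1}$ in expectation.

Let $l(k)$ be the first $l$ with $W_{l,k}>\zeta/2$, or $1+\log_2K$ if there is none. At most $C2^lKb/\zeta$ indices have $l(k)=l$; for the last value of $l$ this follows from $Kb\ge\zeta$. If $l(k)\ge1$, selection forces $E_{l(k)-1,k}>\zeta/2$. Thus (14) with $q=8$ gives $\mathbb P(k\text{ is selected})\le C2^{-4l(k)}$ for every $k$. By the Cauchy–Schwarz inequality and Proposition 1(iii), the selected indices contribute at most
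$$C\zeta^Q\sum_l2^{-2l}\,2^lKb/\zeta\le CKb\zeta^{Q-1}.\qquad\square$$

**Proposition 7** *Assume* (4). *Let $\Delta$ be a linear combination of functions $\psi(K\cdot-k)$, $K=2^j$, each supported in $[1/4,3/4]$. Consider two families of component densities, all bounded below by $\frac141_{[0,1]}$, whose mixtures satisfy $h_v-h'_v=x_v\Delta$. The Kullback–Leibler divergence between the two laws of $(Y_1,\dots,Y_n)$ is at most $C|x|^2K^{-2\delta}\|\Delta\|_2^2$.*

**Proof of Proposition 7.** Let $g_0=g\star1_{[0,1]}$. Bounding each divergence by the $\chi^2$ divergence, we obtain the bound $4|x|^2\int(g\star\Delta)^2/g_0$.

The vanishing moments give $\Delta=\Phi^{(\nu)}$, where $\Phi$ is supported in $[1/4,3/4]$ and $\|\Phi\|_2\le CK^{-\nu}\|\Delta\|_2$. Splitting the Fourier integral at frequency $K$,
$$\|g\star\Delta\|_2^2\le CK^{2\nu-2\delta}\|\Phi\|_2^2+CK^{-2\delta}\|\Delta\|_2^2\le CK^{-2\delta}\|\Delta\|_2^2 .$$
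Let $S$ be the support of the law of $\epsilon_1$. The function $g\star\Delta$ vanishes outside the closed set $S+[1/4,3/4]$, on which $g_0$ is continuous and positive. By compactness, this settles the integral over $|y|\le R+1$.

For $|y|>R+1$, integration by parts and the Cauchy–Schwarz inequality give
$$(g\star\Delta)(y)^2\le g_0(y)\int_0^1\frac{g^{(\nu)}(y-t)^2}{g(y-t)}\Phi(t)^2dt .$$
By (4), the remaining integral is at most $C\|\Phi\|_2^2\le CK^{-2\delta}\|\Delta\|_2^2$. □

We also use two classical facts (Tsybakov (2009), Theorems 2.12 and 2.5).

**Lemma 1 (Assouad's and Fano's inequalities)** *There is an absolute constant $c>0$ with the following properties.*

*(i) Let $(P_\omega)_{\omega\in\{0,1\}^L}$ be laws whose Kullback–Leibler divergence is at most $1$ for neighbouring $\omega$. Every estimator of $\omega$ has maximal expected Hamming error at least $cL$.*

*(ii) Suppose that $n_0\ge3$ laws have pairwise divergences at most $(\ln n_0)/16$. Every rule for identifying the law has maximal error probability at least $c$.*

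### 6.2 Proofs of the main results

**Proof of Theorem 1.** We prove the stronger bound
$$\mathbb E\|\widehat f-f_1\|_2^2\le C\max_{u\in\mathcal U}\bar\rho(\sigma(u),b(u)).\tag{15}$$
We have $\rho(\sigma,b)\ge(\sigma\wedge b)^2$. By Proposition 4 with $x=y=1$, the maximum in (15) is therefore at least $c(1\wedge t_*)^2$. Since $s>(1/p-1/2)_+$, we have $\|f_1\|_2\le C$. This settles the case $t_*>1$.

Assume that $t_*\le1$, and take a level with $K=K_j\le n$. On the event of Proposition 2, Proposition 3 gives
$$|\widehat\theta_j-\theta_j|^2\le C\sum_{i=1}^K\min\{(\theta_j)_{(i)},t_j(i)\}^2.\tag{16}$$
On the complementary event, use the Cauchy–Schwarz inequality and $t_j(1)\le Ct_*K^{D+1}$. The contribution to $K^{-1}\mathbb E|\widehat\theta_j-\theta_j|^2$ is at most
$$Ct_j(1)^2K^{-2D-7/2}\le Ct_*^2K^{-3/2}.$$

If $K>n$, then $|\theta_{j,k}|\le CK\le CK^Dn^{-1/2}\le Ct_j(i)$ for all $i$. So (16) holds with $\widehat\theta_j=0$. Orthonormality now yields
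$$\mathbb E\|\widehat f-f_1\|_2^2\le Ct_*^2+C\sum_jK_j^{-1}\sum_i\min\{(\theta_j)_{(i)},t_j(i)\}^2 .$$

Put $\ell=i/K$. By (6) and Proposition 4,
$$\min\{(\theta_j)_{(i)},t_j(i)\}\le C\max_{u\in\mathcal U}\min\big\{\sigma(u)K^D\sqrt{\ln(e/\ell)},\ b(u)/\ell,\ \Theta(K,\ell)\big\}.$$
Capping $\sigma(u)$ and $b(u)$ at $1$ is harmless here, because $\Theta\le1/\ell\le K^D$. Now (12) and Proposition 5(i) give (15). □

**Proof of Theorem 2.** Fix $u=(u_2,\dots,u_m)$, and write $\sigma=\sigma(u)$ and $b=b(u)$.

*Step 1.* We show that $\mathcal R_n\ge c\,\ell H^2$ whenever
$$K\ge1,\qquad 1/K\le\ell\le1,\qquad 0<H\le\min\{\sigma K^D,b/\ell,\Theta(K,\ell)\}.\tag{17}$$

Let $L=\lceil K\ell\rceil$ and $J=[1/2-\ell/8,1/2+\ell/8]$. Choose $K'=2^j\asymp K$ large enough that $L$ interior wavelets of level $j$ are supported in $J$. Denote their indices by $k_1,\dots,k_L$. For $\omega\in\{0,1\}^L$ and a small $c_1>0$, put
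$$\Delta_\omega=c_1H\sum_{i=1}^L\omega_i\psi(K'\cdot-k_i).$$
Then $|\Delta_\omega|\le C_1c_1H1_J$ for a constant $C_1$.

Take a smooth $\chi$ with $1_{[-1/8,1/8]}\le\chi\le1_{[-1/4,1/4]}$, and let $\chi_\ell(x)=\chi((x-1/2)/\ell)$. On $[0,1]$, define
$$f_1^\omega=1+C_1c_1H\Big(\chi_\ell-\int\chi_\ell\Big)+\Delta_\omega,\qquad f_d^\omega=\frac12+\frac2\ell1_J-u_d\Delta_\omega\quad(d\ge2).$$
We have $H\ell\le1$ and $|u_d|H\le1/\ell$. For small $c_1$, these functions are therefore densities bounded below by $1/4$ on $[0,1]$.

Next we check the Besov constraint. First, $\|\Delta_\omega\|_{s,p,r}\le Cc_1HK^s\ell^{1/p}\le Cc_1$. At a level $j'$, the function $\chi_\ell$ has:

- $O(1)$ nonzero coefficients, each of size $O(2^{j'/2}\ell)$, if $2^{j'}\ell\le1$;
- $O(2^{j'}\ell)$ nonzero coefficients, each of size $O(2^{-j'/2}(2^{j'}\ell)^{-N})$, otherwise.

Since $s<N$, it follows that $\|\chi_\ell\|_{s,p,r}\le C\ell^{1/p-s}$. Also $H\le\ell^{s-1/p}$ by (17). Hence $\|f_1^\omega\|_{s,p,r}\le\|1_{[0,1]}\|_{s,p,r}+Cc_1\le M$ for small $c_1$.

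The part of $h_v$ that depends on $\omega$ is $(w_1-Vu)_v\Delta_\omega$, and $|w_1-Vu|\le1/\sigma$. By Proposition 7, neighbouring laws have divergence at most $Cc_1^2H^2\sigma^{-2}K^{-2D}$, which is below $1$ for small $c_1$. Lemma 1(i) and orthogonality give
$$\mathcal R_n\ge cLH^2/K'\ge c\,\ell H^2.$$

*Step 2.* We find a triple satisfying (17) with $\ell H^2\ge\rho(\sigma,b)$.

If $b\ge\alpha$, take $\ell=1$, $K=\sigma^{-1/(s+D)}$ and $H=\alpha$.

If $b<\alpha$, put
$$\ell=(b/\alpha)^{2-A},\qquad K=(\sigma\ell^{1/p})^{-1/(s+D)},\qquad H=b/\ell.\tag{18}$$
Then $K\ge1$, $H=\sigma K^D=\Theta(K,\ell)$ and $\ell H^2=\alpha^{2-A}b^A$. This triple works if $K\ell\ge1$.

Suppose instead that $K\ell<1$. Since $b=K^{-s}\ell^{1-1/p}$, we have $\ell^\gamma<b\le K^{-\gamma}$. Set $\ell_1=b^{1/\gamma}>\ell$, $K_1=1/\ell_1\ge K$ and $H_1=b/\ell_1$. Then $H_1=\Theta(K_1,\ell_1)$ and $H_1\le H\le\sigma K_1^D$. So this triple satisfies (17), with $\ell_1H_1^2=b^{2-1/\gamma}$. For later use, note that in this case
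$$b^{2-1/\gamma}<\alpha^{2-A}b^A.\tag{19}$$

Taking the supremum over $u$ ends the proof. □

**Proof of Corollary 1.** Put $\alpha_0=(z_n/n)^{s/(2s+2\delta+1)}$ and $\alpha(u)=\sigma(u)^{s/(s+D)}$. By (5), $\alpha(u)\le\alpha_0$ for all $u$. Hence $\bar r_n\le\alpha_0^2$, which gives the upper bound.

The stated condition says that $\alpha(u_n)\wedge b(u_n)\ge c\alpha_0$. It is sufficient by Theorem 2, since $\rho\ge(\alpha\wedge b)^2$.

Conversely, suppose that $\mathcal R_n\ge c\alpha_0^2$. By Theorem 1, some $u_n$ has $\bar\rho\ge c\alpha_0^2$. The first term of $\bar\rho$ gives $\alpha(u_n)\ge c\alpha_0$. The middle term gives $x^A(1+\ln_+(1/x))^B\ge c$ for $x=b(u_n)/\alpha(u_n)$. So $x$ is bounded away from zero. □

**Proof of Theorem 3.** Here $\mathcal U\subseteq\{0,u_*\}$, where $u_*=\langle w_1,w_2\rangle/|w_2|^2$, or $u_*=0$ if $w_2=0$. We have $\bar\rho(\sigma,b)=\rho(\sigma,b)$ when $b=1$. The same holds when $\sigma=1$, because $A\le2-1/\gamma$. By (15), we may thus assume that $\sigma(u_*)<1$ and $b:=b(u_*)<1$.

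Then $\mathcal S=\{0,|w_2|\}$. Write $a_+,\sigma_+$ for the quantities attached to $\lambda=|w_2|$. We have
$$\sigma_0=\sigma(u_*),\qquad \langle a_+,w_2\rangle=b,\qquad \sigma_0^{-2}+\sigma_+^{-2}=|w_1|^2=\sigma(0)^{-2}.$$
If $\sigma_0\le\sigma_+$, then $\sigma_0\le\sqrt2\,\sigma(0)$, and (15) is at most $C\rho(\sigma(0),1)\le Cr_n$.

So assume that $\sigma_+<\sigma_0$, which gives $\sigma_+\le\sqrt2\,\sigma(0)$. Let $\alpha_0=\sigma_0^{s/(s+D)}$ and $\alpha_+=\sigma_+^{s/(s+D)}$. Then $\alpha_+^2\le Cr_n$. The bound (15) already covers the first and third terms of $\rho(\sigma_0,b)$. It therefore suffices to find an estimator with MISE at most
$$C\big(\alpha_+^2+\alpha_0^{2-A}b^A\big).\tag{20}$$

Fix $Q>2/\kappa$ and a level with $K=K_j\le n$. Let $y$ and $\widetilde y$ come from Proposition 6 with $a=a_+-a_0$, so that $|a|\le2\sigma_0$. By Proposition 1(iii),
$$z_k:=\widehat I(\varphi_{j,k};a_+,K^{D-1})=\theta_{j,k}+y_k+\xi_k,\qquad \mathbb E|\xi_k|^Q\le C(\sigma_+K^D)^Q .$$
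Let $t(i)=CbK/i$ and $t'(i)=C\Theta(K,i/K)$, with $C$ large enough that $y_{(i)}\le t(i)$ and $(\theta_j)_{(i)}\le t'(i)$ throughout $\mathcal P$. Estimate $\theta_j$ by
$$\check\theta_j=\mathrm{Clip}_{t'}\big(z-\mathrm{Clip}_t(\widetilde y)\big).$$
Two applications of Proposition 3, together with (11), give for $i'=\lceil i/32\rceil$
$$(\check\theta_j-\theta_j)_{(i)}\le C\min\{\xi_{(i')},t'(i')\}+C\min\{(\widetilde y-y)_{(i')},t(i'),t'(i')\}.$$

Every vector satisfies $i\,x_{(i)}^Q\le\sum_k|x_k|^Q$. With $\ell=i/K$, Jensen's inequality therefore gives
$$\mathbb E\xi_{(i)}^2\le C\big(\sigma_+K^D\ell^{-1/Q}\big)^2,\qquad \mathbb E(\widetilde y-y)_{(i)}^2\le C\big((\sigma_0K^D)^{1-1/Q}(b/\ell)^{1/Q}\big)^2 .$$
For $K>n$ we use $\check\theta_j=0$. There $(\theta_j)_{(i)}\le C\min\{\sigma_+K^D,\Theta\}$, as in the proof of Theorem 1. Summing over the levels with (12) and Proposition 5(ii)–(iii) yields (20). □

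**Proof of Theorem 4.** Let $\sigma=n^{-1/4}$, $\alpha=\sigma^{s/(s+D)}$ and $\mu=\alpha n^{-x}$. Fix $x>0$ small enough that
$$n^{-s/(s+D)}\ll\alpha^{2-A}\mu^A\ll\min\{\alpha^2,\mu^{2-1/\gamma}\},\tag{21}$$
where $\ll$ means smaller by a positive power of $n$.

*The weights.* Let $\mathbf e,\mathbf e'\in\{-1,1\}^n$ be orthogonal to each other and to $\mathbf 1=(1,\dots,1)$. Set
$$w_1=\frac{3\cdot\mathbf 1+\mathbf e}8,\qquad w_4=\frac{\mathbf 1-w_1}{1+4\mu},$$
$$w_2=\mu\big(2w_4+w_1+n^{-1/4}\mathbf e'\big),\qquad w_3=\mu\big(2w_4-w_1-n^{-1/4}\mathbf e'\big).$$
These weights sum to one and are positive for large $n$.

With $y=\mu(u_2-u_3)$, we have $|w_1-Vu|^2\ge cn(1-y)^2+\sqrt n\,y^2$. So either $\sigma(u)\le Cn^{-1/2}$, or $\sigma(u)\le C\sigma$ and $b(u)\le C\mu$. The vector $u=(1,-1,0)/(2\mu)$ has $\sigma(u)=\sigma$ and $b(u)=\sqrt2\mu$. Hence $r_n\asymp\alpha^{2-A}\mu^A$ by (21). In view of Theorem 1 and (10), it remains to prove that $\mathcal R_n\ge cr_n(\ln n)^B$.

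*The hypotheses.* Take $(K,\ell,H)$ from (18), applied to the pair $(\sigma\sqrt{\ln n},\mu)$. For large $n$, (21) excludes (19), so $K\ell\ge1$. Moreover,
$$\ell\le n^{-x},\qquad H\le K^{1/p-s}\le1,\qquad \ell H=\mu,\qquad \ell H^2\asymp r_n(\ln n)^B .$$

Let $L=\lceil K\ell\rceil$ and $G=\lfloor1/\ell\rfloor$. Choose $K'=2^j\asymp K$ such that $LG$ interior wavelets of level $j$ have disjoint supports in $[1/4,3/4]$. Arrange them in $L$ groups of size $G$. Each $\omega\in\{1,\dots,G\}^L$ picks one index $k_i(\omega)$ in group $i$. Put
$$\Delta_\omega=c_1H\sum_{i=1}^L\psi(K'\cdot-k_i(\omega)).$$
The number $I=\|\Delta_\omega\|_1$ does not depend on $\omega$, and $I\le Cc_1\mu$. On $[0,1]$, define
$$f_1^\omega=1+\Delta_\omega,\qquad f_4^\omega=1+2I-2|\Delta_\omega|,$$
$$f_2^\omega=1-\frac I{2\mu}+\frac{(\Delta_\omega)_-}\mu,\qquad f_3^\omega=1-\frac I{2\mu}+\frac{(\Delta_\omega)_+}\mu .$$
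For small $c_1$, these are densities bounded below by $1/4$ on $[0,1]$, and $f_1^\omega\in B^s_{p,r}(M)$.

*The bound.* By direct substitution, the part of $h_v$ that depends on $\omega$ is $-n^{-1/4}\mathbf e'_v\Delta_\omega$. By Proposition 7, all pairwise divergences are at most
$$C\sqrt n\,K^{-2\delta}c_1^2H^2L/K=Cc_1^2L\ln n .$$

A Hamming ball of radius $L/2$ in $\{1,\dots,G\}^L$ has at most $2^LG^{L/2}$ points. A maximal set with pairwise distances above $L/2$ thus has $n_0\ge(\sqrt G/2)^L$ elements, and $\ln n_0\ge cL\ln n$. The corresponding targets have pairwise squared distances at least $c\,c_1^2\ell H^2$. For small $c_1$, Lemma 1(ii) gives
$$\mathcal R_n\ge c\,\ell H^2\ge c\,r_n(\ln n)^B.\qquad\square$$
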